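\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Ex}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\En}{\mathcal E}
\newcommand{\bH}{\boldsymbol H}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Denoising chaotic time series on a manifold:\\ a phase transition at three neutral directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold-based forecasting begins by projecting a noisy time series onto a low-dimensional manifold. We ask when noise of a fixed level can be removed completely. This is known to be possible for dynamics of zero entropy, and impossible for uniformly hyperbolic chaos under Gaussian noise of any variance. We show that chaos itself is not the obstacle. Let the doubling map of the $m$-dimensional torus drive $k$ angles. If $k\ge3$ and $m\ge11$, then for an open and dense set of smooth couplings the trajectory can be recovered consistently below a positive critical noise level. If $k\le2$, recovery is impossible for every Lipschitz coupling and every noise level. In the first case, at small fixed noise, least squares attains the minimax rate of regression with a known design, although the manifold, the coupling and the states are all unknown. We also determine the critical noise level of any bounded stationary ergodic signal within a factor of two, and give a model-free estimator which is consistent up to half of that level.
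\end{abstract}

\section{Introduction}

We study the recovery of a time series from noisy measurements when the series lies on an unknown manifold. This is the first step of many forecasting methods, from nonlinear noise reduction in physics \cite{ks93} to the procedure of Puchkin, Timofeev and Spokoiny \cite{pts20}, which is our starting point. They model the data as a Markov chain on a manifold plus sub-Gaussian errors, fit a manifold to the observed windows, and forecast from the projections. Their bound on the distance from the hidden states to the fitted manifold does not tend to zero when the sample grows and the noise level stays fixed. This leaves a basic question: for which dynamics can the noise actually be removed?

If the hidden states are independent, they cannot be recovered, and under Gaussian noise even the manifold can be estimated only at a logarithmic rate \cite{gppvw12, cgl23}. The natural candidates are deterministic systems, and two kinds of results are available for them. Signals of zero entropy can be separated from noise; see \cite{fpw95, mn20}, and \cite{hjno18} for rates under unknown linear recurrences. For uniformly hyperbolic chaos, Lalley \cite{l99} proved that small bounded noise can be removed, but that Gaussian noise cannot, however small its variance and even if the map is known. Lalley and Nobel \cite{ln06} extended the negative result to all ergodic systems with a homoclinic coupling, that is, with a positive proportion of orbits having a different orbit that approaches them in both time directions. See also \cite{js01} and the survey \cite{mmp15}. Chaotic maps have been proposed as analog codes \cite{cw98}, and coding theory produces processes of positive entropy which can be decoded without error \cite{k81}. To the best of our knowledge, however, no smooth system of positive entropy, started from a random point with a density, was known to admit consistent denoising under Gaussian noise.

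Our main contribution is that such systems exist and that their existence has a critical dimension. We work with a standard model of partial hyperbolicity, in which an expanding map of $\T^m$ drives $k$ angles. The angles are \emph{neutral} directions: an error in them neither grows nor decays. For $k\ge3$, $m\ge 11$ and a generic coupling, the trajectory can be recovered below a positive noise level (Theorem \ref{th2}), at the minimax rate of ordinary nonparametric regression if the noise is small enough (Theorem \ref{th4}). For $k\le2$ it can never be recovered (Theorem \ref{th3}). The latter proof needs no homoclinic orbits.

The number three arises as follows. A local mistake in the expanding variable shifts the angles. A shift of size $r$ is noticed after about $r^{-2}$ observations. If the shift is spread over $k$ dimensions, a mistake remains plausible for $g$ steps with probability about $g^{-k/2}$. As in P\'olya's theorem and in pinning models \cite{g07}, what matters is whether $\sum_g g^{-k/2}$ converges.

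Both directions pass through a general criterion (Theorem \ref{th1}): small noise can be removed if and only if the rate--distortion function of the signal has a finite slope at zero. Denoising by compression goes back to \cite{n95, d02}, and our proof of the criterion combines a model selection inequality in the style of \cite{bm01} with an information bound in the style of \cite{rz16}. Our condition on the coupling is a second-order relative of the non-integrability conditions of \cite{d02b, t08}. Its genericity is shown by a box-counting argument as in \cite{syc91}.

Section \ref{sec_model} sets up the model and Section \ref{sec_method} defines the estimators. The theorems are stated in Section \ref{sec_results} and proved in Section \ref{sec_proofs}. The lemmas are proved in the appendices.

\subsection*{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\T=\R/\Z$, and $|x|$ for the Euclidean distance from a point of a torus to zero. Matrices are in boldface. Entropy $H$ and mutual information $I$ are in nats. Unless specified otherwise, the constants $c,C$ and those hidden in $\lesssim$ and $O(\cdot)$ may depend on the parameters of the model, but not on the sample size $T$.

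\section{Statistical model}
\label{sec_model}

We observe
\begin{equation}
\label{model}
Y_t=X_t+\eps_t\in\R^D,\qquad 0\le t<T,
\end{equation}
where $(X_t)$ is a bounded stationary sequence. The letters $X,Y,\eps$ denote the corresponding vectors in $\R^{DT}$. The errors are independent of each other and of the signal, and
\begin{equation}
\label{a1}\tag{A1}
\E e^{\langle a,\eps_t\rangle}\le e^{\sigma^2\|a\|^2/2}\qquad\text{for all } a\in\R^D \text{ and all } t .
\end{equation}
In particular, they are centred. Their laws may be unknown and may vary with $t$.

For Gaussian errors $\eps_t\sim\mathcal N(0,\sigma^2\boldsymbol I)$, put
\[
e(\sigma)=\lim_{T\to\infty}\frac1T\,\E\|X-\E(X\,|\,Y)\|^2,
\qquad
\sigma_*=\sup\{\sigma\ge0: e(\sigma)=0\}.
\]
The limit exists by subadditivity and is nondecreasing in $\sigma$. We call $\sigma_*$ the \emph{critical noise level}. Above it, no estimator is consistent, even one that knows the law of the signal. Below it, each $X_t$ is almost surely a function of the two-sided noisy series, since $e(\sigma)$ is at least the mean squared error given that series.

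Our main object is the following family. Let $m\ge1$, $d=m+k$, let $\tau:\T^m\to\R^k$ be Lipschitz, and define
\[
f_\tau(u,v)=(2u,\;v+\tau(u)),\qquad (u,v)\in\T^m\times\T^k=\T^d .
\]
This map preserves volume and has $m$ expanding and $k$ neutral directions. We assume that, for a map $\Phi:\T^d\to\R^D$,
\begin{equation}
\label{a2}\tag{A2}
\begin{gathered}
X_t=\Phi(x_t),\qquad x_t=(u_t,v_t)=f_\tau^t(x_0),\qquad x_0\text{ is uniform on }\T^d,\\
\Lambda^{-1}|x-x'|\le\|\Phi(x)-\Phi(x')\|\le\Lambda|x-x'|\quad\text{for all }x,x'.
\end{gathered}
\end{equation}
Thus $(X_t)$ is a Markov chain on the manifold $\M^*=\Phi(\T^d)$. Its transitions are deterministic, so the small ball condition of \cite{pts20} is not assumed.

\begin{Ex}[no coupling]
If $\tau$ is constant, the system is a product of the doubling map and a rotation. Changing one binary digit of $u_0$ moves the whole trajectory $X$ by a bounded distance, and Gaussian noise hides this change with positive probability. This is the obstruction found in \cite{l99}.
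\end{Ex}

To remove this obstruction, the angles must react to changes of the digits. A \emph{branching pair} consists of two sequences $y=(y_i)_{i\ge1}$ and $y'=(y'_i)_{i\ge1}$ in $\T^m$ such that
\[
2y_{i+1}=y_i,\qquad 2y'_{i+1}=y'_i,\qquad 2y_1=2y_1',\qquad y_1\ne y_1'.
\]
These are two different pasts of the same point. For $k\ge3$, smooth $\tau$ and a unit vector $\theta\in\R^3$, let $\tau_\theta=\theta_1\tau_1+\theta_2\tau_2+\theta_3\tau_3$ and
\[
\bH(\tau;\theta,y,y')=\sum_{i\ge1}4^{-i}\big(\nabla^2\tau_\theta(y'_i)-\nabla^2\tau_\theta(y_i)\big).
\]
The positive results require that
\begin{equation}
\label{a3}\tag{A3}
k\ge3,\quad \tau\in C^\infty,\quad \operatorname{rank}\bH(\tau;\theta,y,y')\ge5\quad\text{for all $\theta$ and all branching pairs.}
\end{equation}
We will see that this condition is generic when $m\ge11$.

\section{Methodology}
\label{sec_method}

Let $\C\subset\R^{DT}$ be a countable set of candidate trajectories, with a penalty satisfying $\sum_{z\in\C}e^{-\pen(z)}\le1$. We use the estimator
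\begin{equation}
\label{pls}
\widehat X\in\operatorname*{argmin}_{z\in\C}\big\{\|Y-z\|^2+4\sigma^2\pen(z)\big\}.
\end{equation}
The minimum exists because the sublevel sets of the penalty are finite. Ties are broken in a fixed order. We make two choices of $\C$.

\subsection{Projection onto a point cloud}
\label{sec_cloud}

Enumerate as $(\ell_j,\U_j)$, $j\ge1$, all pairs consisting of a window length $\ell$ and a finite nonempty set $\U\subset\mathbb Q^{D\ell}$. A candidate is a concatenation of $\lceil T/\ell_j\rceil$ points of $\U_j$, cut to length $T$. Its penalty is
\[
\lceil T/\ell_j\rceil\log|\U_j|+j\log2,
\]
minimised over its representations. In other words, \eqref{pls} fits a point cloud to consecutive windows of the data and projects each window onto it. This resembles the penalised criterion of \cite{pts20}, with the logarithm of the size of the cloud in place of the dimension. It uses no information except $\sigma$.

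\subsection{Least squares over smooth models}
\label{sec_ls}

Fix $\beta\ge2$. Let $\mathcal H$ be the set of maps $\Phi$ which satisfy the inequalities in \eqref{a2} and have H\"older norm $\|\Phi\|_{C^\beta}\le\Lambda$. Put $n=\lceil T^{1/(2\beta+d)}\rceil$. The candidates are the sequences $\big(\widetilde\Phi(f_{\widetilde\tau}^t(\widetilde u,\widetilde v))\big)_{t<T}$, where
\begin{itemize}
\item $\widetilde\Phi$ belongs to a smallest $n^{-\beta}$-net of $\mathcal H$ in the supremum norm, chosen inside $\mathcal H$;
\item $\widetilde\tau$ is a real trigonometric polynomial of degree at most $n$ in each variable, with coefficients in $T^{-3}\Z\cap[-T,T]$;
\item $\widetilde u\in 2^{-T}\Z^m/\Z^m$ and $\widetilde v\in T^{-1}\Z^k/\Z^k$.
\end{itemize}
We take $\pen\equiv\log|\C|$, so \eqref{pls} is plain least squares and does not use $\sigma$. The selected map $\widehat\Phi$ gives a manifold $\widehat\M=\widehat\Phi(\T^d)$.

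\section{Theoretical results}
\label{sec_results}

Recall the rate--distortion function of a stationary signal,
\[
R(\delta)=\lim_{T\to\infty}\frac1T\inf\big\{I(X;Z):\ \E\|X-Z\|^2\le T\delta\big\}.
\]
By subadditivity, the limit is also the infimum over $T$. It is finite for $\delta>0$ because the signal is bounded. Put
\[
h=\lim_{\delta\downarrow0}R(\delta),\qquad K=\sup_{\delta>0}\frac{h-R(\delta)}\delta\in[0,\infty].
\]
The first theorem shows that this slope governs denoising.

\begin{Th}
\label{th1}
For every bounded stationary signal, $\sigma_*^2\le1/(2K)$. Suppose also that the signal is ergodic or satisfies \eqref{a2}. Then, under \eqref{a1} with $8\sigma^2K<1$, the estimator of Section \ref{sec_cloud} satisfies $T^{-1}\E\|\widehat X-X\|^2\to0$. Consequently,
\[
\frac1{8K}\le\sigma_*^2\le\frac1{2K},
\]
and this estimator is consistent for all errors satisfying \eqref{a1} with $0<\sigma<\sigma_*/2$.
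\end{Th}

The classical case of zero entropy is $K=0$, $\sigma_*=\infty$. The next two theorems are our main results. They concern systems with entropy $h=m\log2>0$.

\begin{Th}
\label{th2}
Assume \eqref{a2} and \eqref{a3}. Then
\[
c(\tau)/\Lambda\le\sigma_*<\infty
\]
for some $c(\tau)>0$. If $k\ge3$ and $m\ge11$, the couplings satisfying \eqref{a3} form a $C^2$-open and $C^\infty$-dense subset of $C^\infty(\T^m,\R^k)$.
\end{Th}

\begin{Th}
\label{th3}
Assume \eqref{a2} with $k\le2$, any $m\ge1$ and any Lipschitz $\tau$. Then $\sigma_*=0$. Thus, under Gaussian noise of any positive variance, the mean squared error of every estimator stays bounded away from zero.
\end{Th}

When denoising is possible and the noise is small, not knowing the states costs nothing in the rate.

\begin{Th}
\label{th4}
Let $\tau$ satisfy \eqref{a3}. There is $\sigma_0=\sigma_0(\tau,\Lambda)>0$ with the following property. Assume \eqref{a1} with $\sigma\le\sigma_0$, and \eqref{a2} with $\Phi\in\mathcal H$ and the coupling $\tau+\alpha$, where $\alpha\in[0,1]^k$. Then the estimator of Section \ref{sec_ls} satisfies, uniformly in $\Phi$ and $\alpha$,
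\[
\frac1T\sum_{t<T}\E\dist^2(X_t,\widehat\M)\le\frac1T\,\E\|\widehat X-X\|^2\lesssim T^{-2\beta/(2\beta+d)}.
\]
If $D\ge2d$, $\Lambda$ is large enough in terms of $d$ and $\beta$, and the noise is Gaussian with fixed $\sigma>0$, then
\[
\inf_{\widetilde X}\ \sup_{\Phi\in\mathcal H,\ \alpha\in[0,1]^k}\ \frac1T\,\E\|\widetilde X-X\|^2\gtrsim T^{-2\beta/(2\beta+d)},
\]
even if the estimators $\widetilde X$ are given the hidden states $x_0,\dots,x_{T-1}$.
\end{Th}

The upper bound carries over to the one-step evolution rule. Extend $\Phi\circ f_\tau\circ\Phi^{-1}$ to a $\Lambda'$-Lipschitz map of $\R^D$, and let $\widehat F$ be a least squares fit to the pairs $(\widehat X_t,\widehat X_{t+1})$ among $\Lambda'$-Lipschitz maps. Two applications of the triangle inequality give
\[
\sum_{t<T-1}\|\widehat F(X_t)-X_{t+1}\|^2\le4(1+\Lambda')^2\|\widehat X-X\|^2 .
\]

The restriction $m\ge11$ is used only to show that \eqref{a3} is generic. We do not know whether $\sigma_*>0$ is typical for $k\ge3$ and smaller $m$. We make no claim that \eqref{pls} can be computed efficiently.

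\section{Proofs}
\label{sec_proofs}

\subsection{Proof of Theorem \ref{th1}}

Suppose that $e(\sigma)=0$ for some $\sigma>0$, and let the noise be Gaussian. Applying the definition of $R$ to $\E(X\,|\,Y)$, we get $\liminf_T I(X;Y)/T\ge h$. Take any $Z$ with $\E\|X-Z\|^2\le T\delta$, and realise the noise independently of $(X,Z)$. Then
\begin{align*}
I(X;Y)&\le I(X;Z)+I(X;Y\,|\,Z)\\
&\le I(X;Z)+\E\,\mathrm{KL}\big(\mathcal N(X,\sigma^2\boldsymbol I)\,\|\,\mathcal N(Z,\sigma^2\boldsymbol I)\big)
\le I(X;Z)+\frac{T\delta}{2\sigma^2}.
\end{align*}
Hence $h\le R(\delta)+\delta/(2\sigma^2)$ for all $\delta>0$, that is, $K\le1/(2\sigma^2)$. This proves the first claim.

For the second claim we use an oracle inequality with an extra information term on the left. This term will cancel the entropy of the signal on the right.

\begin{Lem}
\label{lem_oracle}
Under \eqref{a1}, the estimator \eqref{pls} satisfies
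\[
\frac12\,\E\|\widehat X-X\|^2+4\sigma^2I(X;\widehat X)\le\E\min_{z\in\C}\big\{\|X-z\|^2+4\sigma^2\pen(z)\big\}.
\]
\end{Lem}

\begin{Lem}
\label{lem_entropy}
Under \eqref{a2}, $h=m\log2$. Moreover, for every $\ell$ there is a set $\U\subset\R^{D\ell}$ of at most $2^{m\ell}\ell^k$ points such that $\dist((X_0,\dots,X_{\ell-1}),\U)\le C$, with $C$ independent of $\ell$.
\end{Lem}

Both lemmas are proved in Appendix \ref{app_a}. Let $8\sigma^2K<1$, so that $h<\infty$, and fix $\eta>0$. There are $\ell$ and a finite set $\U\subset\R^{D\ell}$ with
\[
\log|\U|\le\ell(h+\eta),\qquad \E\dist^2\big((X_0,\dots,X_{\ell-1}),\U\big)<3\eta\ell .
\]
Under \eqref{a2} this follows from Lemma \ref{lem_entropy}. For an ergodic signal it follows from the source coding theorem \cite[Section 7.2]{b71}, which gives a block code of rate at most $R(\eta)+\eta$ and distortion at most $2\eta$. After a small perturbation, $\U$ has rational coordinates.

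By stationarity, the right-hand side in Lemma \ref{lem_oracle} is at most $T(3\eta+4\sigma^2(h+\eta))+O(1)$. With $\delta_T=T^{-1}\E\|\widehat X-X\|^2$, we also have $I(X;\widehat X)\ge TR(\delta_T)\ge T(h-K\delta_T)$. Therefore
\[
\big(\tfrac12-4\sigma^2K\big)\limsup_{T\to\infty}\delta_T\le(3+4\sigma^2)\eta .
\]
Letting $\eta\to0$ proves consistency. Gaussian errors satisfy \eqref{a1}, so $\sigma_*^2\ge1/(8K)$. Finally, $\sigma<\sigma_*/2$ implies $8\sigma^2K<1$ by the first claim. \qed

\subsection{Proof of Theorem \ref{th2}}

The second assertion of the theorem is the next lemma.

\begin{Lem}
\label{lem_generic}
If $\tau$ satisfies \eqref{a3}, the fifth largest singular value of $\bH(\tau;\theta,y,y')$ is bounded below by some $2\gamma>0$. Condition \eqref{a3} is $C^2$-open, and it is $C^\infty$-dense if $k\ge3$ and $m\ge11$.
\end{Lem}

The rank condition enters through the following estimate. The important point is that the exponent $5/4$ exceeds one.

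\begin{Lem}
\label{lem_ball}
Let $q:\R^m\to\R^3$ be smooth, with derivatives of orders $1$ to $8$ bounded by $M$. Suppose that the fifth largest singular value of $\nabla^2\langle\theta,q\rangle(z)$ is at least $\gamma$ for all $z$ and all unit $\theta$. Then, for all $a\in\T^3$ and $g\ge1$,
\[
\int_{[0,1]^m}e^{-g|a+q(z)|^2}\,dz\le C(m,M,\gamma)\,g^{-5/4}.
\]
\end{Lem}

These two lemmas are proved in Appendix \ref{app_b}. We now count the trajectories that come close to a typical one. Let $\mathcal W=2^{-T}\Z^m/\Z^m$ and $\bar\tau=(\tau_1,\tau_2,\tau_3)$. For $u\in\T^m$ and $w\in\mathcal W$, put $w_t=2^tw$ and
\[
q_t=\sum_{s<t}\big(\bar\tau(2^su+w_s)-\bar\tau(2^su)\big),\qquad
\En(u,w)=\min_{a\in\T^3}\sum_{t<T}\big(|w_t|^2+|a+q_t|^2\big).
\]
For all $v,v'$, the sum of the squared distances between the orbits of $(u,v)$ and $(u+w,v')$ is at least $\En(u,w)$. We claim that, for some $\lambda=\lambda(\tau)$,
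\begin{equation}
\label{count}
\int_{\T^m}\sum_{w\in\mathcal W}e^{-\lambda\En(u,w)}\,du\le CT^4 .
\end{equation}
The constants in Steps 1--3 depend only on $\tau$.

\medskip\noindent\emph{Step 1: jumps and gaps.}
Let $\widetilde w_t\in[-1/2,1/2)^m$ represent $w_t$, and let
\[
\nu_t=\widetilde w_t-2\widetilde w_{t-1}\in\{-1,0,1\}^m,\qquad 1\le t\le T.
\]
Since $\widetilde w_T=0$, these vectors determine $w$. Fix $w\ne0$ and let $t_1<\dots<t_N$ be the times at which $\nu_t\ne0$. Put $t_{N+1}=T+1$ and $g_i=t_{i+1}-t_i$. At a jump, $|w_{t_i-1}|\ge1/4$, so $N\le16\En(u,w)$.

Between jumps $\widetilde w_t$ doubles at each step. Hence, for $t_i\le t<t_{i+1}$,
\begin{equation}
\label{gap}
|w_t|\le\sqrt m\,2^{-(t_{i+1}-t)},\qquad \|q_t-q_{t_i}\|\le C2^{-(t_{i+1}-t)}.
\end{equation}
For the minimising $a$, it follows that $\sum_ig_i|a+q_{t_i}|^2\le2\En(u,w)+CN$. Replace $a$ by the nearest point of a $T^{-1/2}$-net $\mathcal G$ of $\T^3$, where $|\mathcal G|\le CT^{3/2}$. As $\sum_i g_i\le T$, the sum is then at most $C_1\En(u,w)+2$. So, for any $b>0$ and $\lambda=C_1+16b$,
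\begin{equation}
\label{product}
e^{-\lambda\En(u,w)}\le e^{2-bN}\sum_{a\in\mathcal G}\prod_{i=1}^NF_i,\qquad F_i=\exp\big(-g_i|a+q_{t_i}|^2\big).
\end{equation}

\medskip\noindent\emph{Step 2: one gap.}
Fix $w$ and $a$, and let $u$ be uniform. Let $\mathcal F_t$ be generated by the dyadic cubes of side $2^{-t}$. Take $t=t_i$. On such a cube, $u=2^{-t}(j+z)$ with $j\in\Z^m$ and $z$ uniform on $[0,1)^m$, and
\[
q_t=\sum_{r=1}^t\big(\bar\tau(y_r+w_{t-r})-\bar\tau(y_r)\big),\qquad y_r=2^{-r}(j+z).
\]
As a function of $z\in\R^m$, this has derivatives of each positive order bounded uniformly in $t,j,w$.

Put $y'_r=y_r+\widetilde w_{t-r}-2^{-r}\widetilde w_t$ for $r\le t$. In $\T^m$ we have $2y'_{r+1}=y'_r$ and $y'_1-y_1=-\nu_t/2\ne0$. So these sequences extend to a branching pair, and \eqref{gap} gives
\[
\nabla_z^2\langle\theta,q_t\rangle=\bH(\tau;\theta,y,y')+O(2^{-g_i}+4^{-t_i}).
\]
By Lemmas \ref{lem_generic} and \ref{lem_ball}, there is a constant $g_*$ such that
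\begin{equation}
\label{onegap}
\E(F_i\,|\,\mathcal F_{t_i})\le Cg_i^{-5/4}
\end{equation}
whenever $\min(t_i,g_i)\ge g_*$. If $g_i<g_*$, then \eqref{onegap} holds after enlarging $C$. At most one index has $t_i<g_*\le g_i$, and for it \eqref{onegap} holds with an extra factor $T^{5/4}$.

\medskip\noindent\emph{Step 3: summation.}
On a dyadic cube of side $2^{-t_{i+1}}$, the function $q_{t_i}$ varies by $O(2^{-g_i})$, so $\log F_i$ varies by $O(g_i2^{-g_i})=O(1)$. Let $\overline F_i$ be the supremum of $F_i$ over the cube containing $u$. It is $\mathcal F_{t_{i+1}}$-measurable, and $F_i\le\overline F_i\le CF_i$. Conditioning successively on $\mathcal F_{t_N},\dots,\mathcal F_{t_1}$ gives
\[
\E\prod_{i=1}^NF_i\le\E\prod_{i=1}^N\overline F_i\le T^{5/4}\prod_{i=1}^NC_2\,g_i^{-5/4}.
\]
The point $w$ is determined by $t_1$, the gaps and the jumps. Thus, by \eqref{product}, the left-hand side of \eqref{count} is at most
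\[
1+CT^{3/2}\cdot T^{5/4}\cdot T\sum_{N\ge1}\Big(3^mC_2\,e^{-b}\sum_{g\ge1}g^{-5/4}\Big)^N .
\]
Choosing $b$ so that the bracket is at most $1/2$ proves \eqref{count}.

\medskip\noindent\emph{Step 4: the information bound.}
Let $T\ge2$ and let $Z$ be jointly distributed with $X$. Let $A=2^{-T}\lfloor2^Tu_0\rfloor$. This is a function of $X$ and is uniform on $\mathcal W$. Given $Z$, draw an independent copy $x'_0=(u'_0,v'_0)$ of $x_0$, define $X'$ and $A'$ from it, and put $w=A'-A$.

Since $|u'_0-u_0-w|\le\sqrt m\,2^{-T}$, the orbits of $x'_0$ and $(u_0+w,v'_0)$ are within $C2^{t-T}$ of each other at time $t$. Therefore $\En(u_0,w)\le2\Lambda^2\|X-X'\|^2+C$. Also,
\[
\E\|X-X'\|^2=2\E\|X-\E(X\,|\,Z)\|^2\le2\E\|X-Z\|^2 .
\]
Conditional independence and the Gibbs inequality give
\[
H(A\,|\,Z)=H(A'\,|\,Z,u_0)\le H(w\,|\,u_0)\le\lambda\,\E\En(u_0,w)+\E\log\sum_{w'\in\mathcal W}e^{-\lambda\En(u_0,w')}.
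\]
By Jensen's inequality and \eqref{count}, the last term is at most $C\log T$. With $K_0=4\lambda\Lambda^2$, we obtain
\begin{equation}
\label{info}
I(X;Z)\ge I(A;Z)\ge Tm\log2-K_0\,\E\|X-Z\|^2-C\log T .
\end{equation}
Together with Lemma \ref{lem_entropy}, this gives $K\le K_0$. Also $K>0$, since $h>0$ and $R(\delta)=0$ for large $\delta$. Theorem \ref{th1} finishes the proof. \qed

\subsection{Proof of Theorem \ref{th3}}

By Theorem \ref{th1}, it is enough to show that $K=\infty$. We construct many ways to change a few digits of the orbit while hardly moving the angles.

For a sequence $a=(a_0,a_1,\dots)$ of digits in $\{0,1\}^m$, put $u_t(a)=\sum_{i\ge0}2^{-i-1}a_{t+i}$. Under \eqref{a2}, $u_t=u_t(a)$ with independent uniform digits. We extend a finite word $\omega$ by zeros and write $S_t(\omega)=\sum_{s<t}\tau(u_s(\omega))$. All block lengths below are powers of four.

\begin{Lem}
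\label{lem_local}
Let the sequences $a,a'$ contain the words $\omega,\omega'$ at the positions $[r,r+\ell)$, and let them agree at the positions $[r+3\ell/4,\,r+5\ell/4)$. Then, for $0\le t\le\ell$,
\[
\Big\|\sum_{s=r}^{r+t-1}\big(\tau(u_s(a'))-\tau(u_s(a))\big)-\big(S_t(\omega')-S_t(\omega)\big)\Big\|\le C_02^{-\ell/4},
\]
where $C_0$ depends only on $\tau$.
\end{Lem}

For an involution $\iota$ on the words of length $\ell$, put $Q_t(\omega)=S_t(\iota\omega)-S_t(\omega)$. We call $\iota$ an \emph{$(\ell,B,p)$-switch} if it moves at least a fraction $p$ of the words and, for every $\omega$,
\begin{itemize}
\item $\iota\omega$ differs from $\omega$ in at most $B$ positions, all in $[\ell/4,3\ell/4)$;
\item $\|Q_\ell(\omega)\|\le\ell^{-1/2}$ and $\sum_{t<\ell}\|Q_t(\omega)\|^2\le B^2$.
\end{itemize}
The next lemma is where $k\le2$ is needed. It says that a switch can be made exponentially longer at a price that does not depend on the new length.

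\begin{Lem}
\label{lem_switch}
Let $k\le2$. There is $c\in(0,1)$ such that the following holds for all large $\ell$. If an $(\ell,B,p)$-switch exists and $4\ell\le L\le2^{\ell/8}$, then there is an $(L,2B+2,cp^2)$-switch. For every word moved by the new switch, the set of changed positions has diameter in $(\ell/2,3\ell/2)$.
\end{Lem}

Both lemmas are proved in Appendix \ref{app_c}.

\medskip\noindent\emph{Step 1: many switches of the same length.}
Take a large $\ell_0$. There are $2^{m\ell_0/2}$ words of length $\ell_0$ which vanish outside the middle half. Their sums $S_{\ell_0}$ lie in a ball of radius $O(\ell_0)$, so two of these sums are within $\ell_0^{-1/2}$ of each other. The transposition of these two words is an $(\ell_0,B_0,p_0)$-switch for some $B_0\ge1$ and $p_0>0$. Lemma \ref{lem_switch} gives $(\ell_i,B_i,p_i)$-switches with
\[
\ell_{i+1}=2^{\ell_i/8},\qquad B_{i+1}=2B_i+2,\qquad p_{i+1}=cp_i^2 .
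\]

Fix $i$ and put $L=\ell_{i+1}$, $B=B_{i+2}$, $p=p_{i+2}$. For each power of four $\ell\in[4\ell_i,L/4]$, apply Lemma \ref{lem_switch} twice, from $\ell_i$ to $\ell$ and from $\ell$ to $L$. This gives $J\ge\ell_i/32$ switches $\iota_1,\dots,\iota_J$ with parameters $(L,B,p)$. The intervals $(\ell/2,3\ell/2)$ are disjoint, so two of these switches never move a word to the same place. The numbers $B_i$ and $\log(1/p_i)$ are $O(2^i)$, while $\ell_i$ grows as a tower. Hence
\begin{equation}
\label{gain}
\frac{p\log J}{B^2}\to\infty\qquad\text{as }i\to\infty .
\end{equation}
The constants in the rest of the proof do not depend on $i$.

\medskip\noindent\emph{Step 2: an approximate trajectory.}
Let $T=nL$. Cut the digit sequence $a$ of $u_0$ into words $\omega_0,\omega_1,\dots$ of length $L$. For $0\le j\le n$, obtain $\omega'_j$ from $\omega_j$ by applying one of the $J$ switches, chosen uniformly and independently of everything else. Let $a'$ be the concatenation of $\omega'_0,\dots,\omega'_n$, followed by zeros. For $0\le j<n$, let $V_j$ be $v_{jL}$ rounded to the grid $L^{-1/2}\Z^k/\Z^k$, and put
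\[
Z_t=\Phi\Big(u_t(a'),\ V_j+\sum_{s=jL}^{t-1}\tau(u_s(a'))\Big),\qquad jL\le t<(j+1)L .
\]
Each changed digit contributes $O(1)$ to $\sum_{t<T}|u_t(a')-u_t|^2$, and so does the truncation of $a'$. By Lemma \ref{lem_local}, the error in the angles at time $t$ is at most $\|Q_{t-jL}(\omega_j)\|+CL^{-1/2}$, where $Q$ refers to the chosen switch. Thus
\[
\|X-Z\|^2\le CnB^2 .
\]

\medskip\noindent\emph{Step 3: its information content.}
The vector $Z$ is a function of $\Xi=(\omega'_0,\dots,\omega'_n,V_0,\dots,V_{n-1})$. By Lemma \ref{lem_local} and the bound on $Q_L$, the point $V_{j+1}$ is within $CL^{-1/2}$ of $V_j+\sum_{s=jL}^{(j+1)L-1}\tau(u_s(a'))$. Given $a'$ and $V_j$, it therefore takes $O(1)$ values, and
\[
H(\Xi)\le(n+1)Lm\log2+\log L+Cn .
\]
Given $\omega_j$, each possible value of $\omega'_j$ other than $\omega_j$ has probability $1/J$. Since $\p(\omega'_j\ne\omega_j)\ge p$, we get $H(\Xi\,|\,x_0)\ge np\log J$. Now $I(X;Z)\le H(\Xi)-H(\Xi\,|\,x_0)$, and letting $n\to\infty$ gives
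\[
R\big(CB^2/L\big)\le m\log2-\frac{p\log J-C}L .
\]
By Lemma \ref{lem_entropy}, $K\ge(p\log J-C)/(CB^2)$. This tends to infinity by \eqref{gain}. \qed

\subsection{Proof of Theorem \ref{th4}}

\emph{Upper bound.} The first inequality holds because $\widehat X_t\in\widehat\M$. By the entropy bound for H\"older balls \cite{kt59}, the net in Section \ref{sec_ls} has log-cardinality $O(n^d)$. The coupling and the initial angles contribute $O(n^m\log T)=O(n^d)$. Hence
\[
\log|\C|\le Tm\log2+Cn^d .
\]
Since $\tau\in C^\infty$ and $n$ grows as a power of $T$, truncating the Fourier series of $\tau+\alpha$ and rounding its coefficients gives, for large $T$, an admissible $\widetilde\tau$ with uniform error $O(T^{-2})$. Round $x_0$ to the grid. The resulting orbit of $f_{\widetilde\tau}$ is within $C(2^{t-T}+T^{-1})$ of $x_t$ at time $t$. Approximating $\Phi$ from the net, we obtain
\[
\min_{z\in\C}\|X-z\|^2\lesssim1+Tn^{-2\beta}\lesssim n^d .
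\]
Adding $\alpha$ to $\tau$ does not change $\En$, so \eqref{info} holds uniformly in $\alpha$. Insert it into Lemma \ref{lem_oracle}. The terms $4\sigma^2Tm\log2$ cancel, leaving
\[
\big(\tfrac12-4\sigma^2K_0\big)\,\E\|\widehat X-X\|^2\lesssim n^d .
\]
This is the claim, with $\sigma_0^2=1/(16K_0)$.

\medskip\noindent\emph{Lower bound.} Let $\Phi_0$ be the standard embedding of $\T^d$ in $\R^{2d}\subset\R^D$, and let $e_1$ be the first basis vector. Take a smooth function $0\le\psi\le1$, supported in $(0,1)^d$ and equal to one on a set of volume $3/4$. For independent uniform signs $\zeta_j$, put
\[
\Phi(x)=\Phi_0(x)+\rho n^{-\beta}\sum_{j\in\{0,\dots,n-1\}^d}\zeta_j\,\psi(nx-j)\,e_1 .
\]
If $\rho>0$ is a small constant, all these maps belong to $\mathcal H$. Draw $\alpha$ uniformly from $[0,1]^k$, and reveal $\alpha$ and $x_0$ to the estimator.

For $s\ne t$, the difference $x_t-x_s$ is uniform on $\T^d$. Indeed, $(2^t-2^s)u_0$ is uniform, and given $x_0$, so is $(t-s)\alpha$. Let $N_t$ count the states lying in the same cube of side $1/n$ as $x_t$. Then
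\[
\E N_t\le1+T(2/n)^d\le(1+2^d)n^{2\beta}.
\]
The sign of this cube is observed in Gaussian noise with signal-to-noise ratio at most $\rho^2n^{-2\beta}N_t/\sigma^2$. For small $\rho$, this ratio is at most one with probability at least $3/4$. In that case the expected posterior variance of the sign is at least an absolute constant $c_0>0$. The bump equals one at $x_t$ with probability at least $3/4$. Both events hold with probability at least $1/2$, so the Bayes risk for each $X_t$ is at least $c_0\rho^2n^{-2\beta}/2$. \qed

\appendix

\section{Proofs related to Theorem \ref{th1}}
\label{app_a}

\subsection{Proof of Lemma \ref{lem_oracle}}

Comparison with a fixed candidate shows that $\E\pen(\widehat X)$ and $\E\|\widehat X\|^2$ are finite. Let $X^\circ$, a function of $X$, attain the minimum on the right-hand side. By the definition of $\widehat X$,
\[
\|\widehat X-X\|^2+4\sigma^2\pen(\widehat X)\le\|X^\circ-X\|^2+4\sigma^2\pen(X^\circ)+2\langle\eps,\widehat X-X\rangle-2\langle\eps,X^\circ-X\rangle .
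\]
The last term has mean zero. Put
\[
G(z)=\frac{\langle\eps,z-X\rangle}{2\sigma^2}-\frac{\|z-X\|^2}{8\sigma^2},\qquad \pi(z)=\p(\widehat X=z\,|\,X).
\]
By \eqref{a1}, $\E(e^{G(z)}\,|\,X)\le1$ for each $z$. Hence
\[
\E\,\pi(\widehat X)e^{G(\widehat X)}\le\E\sum_{z\in\C}\pi(z)e^{G(z)}\le1,
\]
and Jensen's inequality gives $\E G(\widehat X)\le H(\widehat X\,|\,X)$. Equivalently,
\[
2\E\langle\eps,\widehat X-X\rangle\le\tfrac12\E\|\widehat X-X\|^2+4\sigma^2H(\widehat X\,|\,X).
\]
Finally, $\sum_z e^{-\pen(z)}\le1$ implies $\E\pen(\widehat X)\ge H(\widehat X)=H(\widehat X\,|\,X)+I(X;\widehat X)$. Substituting the last two bounds into the expectation of the first display proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem_entropy}}

Round $u_0$ to the grid $2^{-\ell}\Z^m/\Z^m$ and $v_0$ to the grid $\ell^{-1}\Z^k/\Z^k$. At time $t<\ell$, the orbit of the rounded point is within $C(2^{t-\ell}+\ell^{-1})$ of $x_t$. The images of these orbits under $\Phi$ form the required set $\U$. Letting $\ell\to\infty$ gives $h\le m\log2$.

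Conversely, let $\E\|X-Z\|^2\le T\delta$, and let $\Phi(\check x_t)$ be a point of $\M^*$ nearest to $Z_t$. Then $|\check x_t-x_t|\le2\Lambda\|Z_t-X_t\|$. Read the digit $a_t=\lfloor2u_t\rfloor$ from $\check x_t$. This can fail only if $|\check x_t-x_t|>\delta^{1/3}$ or some coordinate of $u_t$ is within $\delta^{1/3}$ of $\{0,1/2\}$. The failure probability, averaged over $t$, is therefore $O(\delta^{1/3})$. By Fano's inequality and concavity, $H(a_0,\dots,a_{T-1}\,|\,Z)\le T\,o(1)$ as $\delta\to0$, uniformly in $T$ and $Z$. The digits are independent and uniform, so $h\ge m\log2$. \qed

\section{Proofs related to Theorem \ref{th2}}
\label{app_b}

\subsection{Proof of Lemma \ref{lem_generic}}

The parameters $\varpi=(\theta,y,y')$ form a compact set in the product topology. The matrix $\bH(\tau;\varpi)$ is continuous in $\varpi$ and linear in $\tau$, and its norm is at most $C\|\tau\|_{C^2}$. This proves the lower bound on the singular value and openness. It remains to prove density.

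\medskip\noindent\emph{Surjectivity.}
Fix $\varpi$. We claim that $\phi\mapsto\bH(\phi;\varpi)$ maps the $\R^k$-valued trigonometric polynomials onto the symmetric $m\times m$ matrices. We have $\bH(\phi;\varpi)=\int\nabla^2\phi_\theta\,d\mu$, where
\[
\mu=\sum_{i\ge1}4^{-i}(\delta_{y'_i}-\delta_{y_i}),\qquad \mu(\{y'_1\})\ge\frac14-\sum_{i\ge2}4^{-i}=\frac16 .
\]
Suppose that a symmetric matrix $\boldsymbol S\ne0$ is orthogonal to the image. Testing with sines and cosines gives $(\xi^\top\boldsymbol S\xi)\,\widehat\mu(\xi)=0$ for all $\xi\in\Z^m$. The zeros of a nonzero polynomial have density zero in $\Z^m$, and $\widehat\mu$ is bounded. So the averages of $\widehat\mu(\xi)e^{2\pi i\langle\xi,y'_1\rangle}$ over the cubes $[-N,N]^m\cap\Z^m$ tend to zero. By dominated convergence they tend to $\mu(\{y'_1\})$, a contradiction.

Surjectivity on a given finite-dimensional space is an open condition on $\varpi$. By compactness, there is a single finite-dimensional space $\mathcal V$ of trigonometric polynomials on which all these maps are surjective, with uniformly bounded right inverses. Fix a smooth $\tau$ and let $\phi$ be uniform in the unit ball of a Euclidean norm on $\mathcal V$. Then $\bH(\tau+\phi;\varpi)$ has a bounded density and bounded support, uniformly in $\varpi$.

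\medskip\noindent\emph{Counting dimensions.}
A symmetric matrix of rank at most four is specified by four eigenvalues and an orthonormal $4$-frame, that is, by $4m-6$ parameters. Within a bounded set, the $\eta$-neighbourhood of these matrices thus has volume $O(\eta^{\kappa})$, where
\[
\kappa=\frac{m(m+1)}2-(4m-6)=\frac{(m-3)(m-4)}2 .
\]

Let $\eta=4^{-j}$. Classify the parameters $\varpi$ by $\theta$ up to accuracy $\eta$, by $y_j$ up to accuracy $8^{-j}$, and by the exact value of $y'_j-y_j\in2^{-j}\Z^m/\Z^m$. The number of classes is $O(\eta^{-2}8^{jm}2^{jm})=O(\eta^{-2m-2})$. Within a class, the points $y_i,y'_i$ with $i\le j$ vary by $O(\eta)$, and the terms with $i>j$ contribute $O(\eta)$ in total. Hence $\bH(\tau+\phi;\varpi)$ varies by $O(\eta)$ within a class, uniformly in $\phi$. A union bound over one representative of each class gives
\[
\p\big(\tau+\phi\text{ violates \eqref{a3}}\big)\le C\eta^{\kappa-2m-2}.
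\]
For $m\ge11$ we have $\kappa>2m+2$. Letting $\eta\to0$, we see that $\tau+\phi$ satisfies \eqref{a3} for almost every $\phi$, and so for arbitrarily small $\phi\in\mathcal V$. \qed

\subsection{Proof of Lemma \ref{lem_ball}}

Choose a smooth nonnegative function $\chi$ which is at least one on $[0,1]^m$ and is a finite sum of smooth bumps supported in balls of a small radius $r=r(m,M,\gamma)$. We first show that
\begin{equation}
\label{decay}
\Big|\int\chi(z)e^{2\pi i\langle\xi,q(z)\rangle}dz\Big|\le C(1+\|\xi\|)^{-5/2},\qquad\xi\in\R^3 .
\end{equation}
This is a standard stationary phase estimate \cite[Chapter VIII]{s93}. We give the argument to show that the constant is uniform.

Write $2\pi\xi=s\theta$ with $\|\theta\|=1$, and consider one bump $\chi_0$. At the centre of its ball, take five orthonormal eigenvectors of $\nabla^2\langle\theta,q\rangle$ whose eigenvalues are at least $\gamma$ in absolute value. Restrict $\langle\theta,q\rangle$ to any affine $5$-plane parallel to their span, and call the restriction $\varphi$. If $r$ is small, then on the ball $\nabla^2\varphi$ is within $\gamma/2$ in operator norm of a fixed matrix whose singular values are all at least $\gamma$. Thus $\|\nabla\varphi(z+z')-\nabla\varphi(z)\|\ge\gamma\|z'\|/2$ there.

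The squared modulus of the integral over this plane equals
\[
\int_{\R^5}\int_{\R^5}\chi_0(z+z')\chi_0(z)\,e^{is(\varphi(z+z')-\varphi(z))}\,dz\,dz' .
\]
The function $z\mapsto(\varphi(z+z')-\varphi(z))/\|z'\|$ has gradient of norm at least $\gamma/2$ and bounded derivatives up to order seven. Six integrations by parts bound the inner integral by $C(1+s\|z'\|)^{-6}$, so the double integral is $O(s^{-5})$. Taking the square root, integrating over the parallel planes and summing over the bumps gives \eqref{decay}.

By Poisson summation, for $x\in\R^3$,
\[
e^{-g|x|^2}\le\sum_{j\in\Z^3}e^{-g\|x+j\|^2}=\Big(\frac\pi g\Big)^{3/2}\sum_{\xi\in\Z^3}e^{-\pi^2\|\xi\|^2/g}\,e^{2\pi i\langle\xi,x\rangle}.
\]
Substitute $x=a+q(z)$, integrate against $\chi$ and use \eqref{decay}. The integral in the lemma is at most
\[
Cg^{-3/2}\sum_{\xi\in\Z^3}e^{-\pi^2\|\xi\|^2/g}(1+\|\xi\|)^{-5/2}\le Cg^{-3/2}g^{1/4}=Cg^{-5/4},
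\]
as claimed. \qed

\section{Proofs related to Theorem \ref{th3}}
\label{app_c}

\subsection{Proof of Lemma \ref{lem_local}}

Two sequences with the same first $j$ digits define points at distance at most $\sqrt m\,2^{-j}$. For $s<r+3\ell/4$, replacing the digits of $a$ and $a'$ after the block by zeros changes the $s$-th summand by $O(2^{-(r+\ell-s)})$. For $r+3\ell/4\le s<r+\ell$, the $s$-th summand is $O(2^{-(r+5\ell/4-s)})$, and the corresponding summand for the words is zero. Both geometric series sum to $O(2^{-\ell/4})$. \qed

\subsection{Proof of Lemma \ref{lem_switch}}

Let $\iota$ be the given switch. Cut a word of length $L$ into blocks of length $\ell$, and group the blocks of its middle half into $L/(4\ell)$ adjacent pairs. Call a pair $(\omega,\omega')$ \emph{active} if $\iota$ moves both words and
\[
\|Q_\ell(\omega)+Q_\ell(\omega')\|\le\tfrac12L^{-1/2}.
\]
The new map replaces the first active pair by $(\iota\omega,\iota\omega')$, and does nothing if there is no active pair. Since $Q_\ell(\iota\omega)=-Q_\ell(\omega)$, the replaced pair is again active, so the new map is an involution. It changes at most $2B$ digits. When it moves a word, it changes digits in the middle half of each of two adjacent blocks and nowhere else. This proves the claim about the diameter.

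\medskip\noindent\emph{The fraction of moved words.}
Partition the ball of radius $\ell^{-1/2}$ in $\R^k$ into cells of diameter at most $L^{-1/2}/2$. As $k\le2$, this takes at most $C(L/\ell)^{k/2}\le CL/\ell$ cells. If $\omega$ and $\omega'$ are independent and uniform, then so are $\omega$ and $\iota\omega'$. The pair is active whenever both words are moved and $Q_\ell(\omega)$ and $Q_\ell(\iota\omega')$ lie in the same cell. By the Cauchy--Schwarz inequality, this has probability at least $p^2\ell/(CL)$. The pairs are independent, so one of them is active with probability at least $1-e^{-p^2/(4C)}\ge cp^2$.

\medskip\noindent\emph{The angles.}
Let $Q^*_t$ denote the displacements for the new map, and apply Lemma \ref{lem_local} to each of the $L/\ell$ blocks. Since $2^{-\ell/4}\le L^{-2}$ and $\ell$ is large, the accumulated error is at most $C_0(L/\ell)2^{-\ell/4}\le L^{-1/2}/2$. Up to this error, $Q^*_t$ equals
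\begin{itemize}
\item zero before the replaced pair;
\item $Q_s(\omega)$ at position $s$ of its first block;
\item $Q_\ell(\omega)+Q_s(\omega')$ at position $s$ of its second block;
\item $Q_\ell(\omega)+Q_\ell(\omega')$ after the pair.
\end{itemize}
Hence $\|Q^*_L\|\le L^{-1/2}$, and the triangle inequality gives
\[
\Big(\sum_{t<L}\|Q^*_t\|^2\Big)^{1/2}\le B+(1+B)+\frac12+\frac12=2B+2 .
\]
So the new map is an $(L,2B+2,cp^2)$-switch. \qed

\end{document}
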